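\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Len}{\mathcal L}

\title{A sharp bound on the length of the trajectory\\ of lazy Markov chains and decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the players of a stochastic game use regular stationary strategies, the law of the state moves on finitely many time scales. We prove a non-asymptotic counterpart which needs no regularity. If a Markov chain on $d$ states stays in place with probability at least $\theta$, the total variation distances between its consecutive laws add up to at most $Cd/\theta$. This is optimal up to the universal constant $C$. In continuous time the bound is $Cd$. The bound $Cd/\theta$ also holds for Markov decision processes with compact action sets and the same laziness condition, when one measures the distance from the laws attainable at one stage to those attainable at the next. For such processes with rewards and a solvable ergodic equation, the losses of all the greedy strategies of value iteration add up to at most $Cd/\theta$ times the span of the initial error. With two players the corresponding length can be exponential in $d$.
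\end{abstract}

\section{Introduction}

Consider a Markov chain with transition matrix $Q$ on a set $\Om$ of $d$ states. Its \emph{position} at stage $n$ is $Q^n$, and its discounted \emph{occupation measure} is $\Pi_\la:=\sum_{m\ge0}\la(1-\la)^mQ^m$. Jaffuel and Oliu-Barton~\cite{JO} studied both objects for families $(Q_\la)$ whose entries are equivalent to monomials $c\la^e$ as $\la\to0$. The position at stage $t/\la$, averaged over a period, then has a limit of the form $\mu e^{At}M$. It is computed by merging states one time scale after another, as in the theory of metastability~\cite{FW,LX}. In this picture the position rests most of the time, and moves only on a few critical scales.

The picture is asymptotic, and it relies on the regularity of the family. We ask what is left of it for a single arbitrary matrix, and what is left when a player controls the transitions. A natural way to measure the motion on all scales at once is the \emph{length}
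\[
\Len(Q):=\sum_{n\ge0}\|Q^{n+1}-Q^n\|,\qquad\text{where }\ \|B\|:=\frac12\max_{\om}\sum_{\om'}|B(\om,\om')|.
\]
Length can be produced in two quite different ways.

\begin{example}\label{ex:line}
Let $\Om=\{1,\dots,d\}$. From $k<d$ the chain goes to $k+1$ with probability $\la^k$, and it stays in place otherwise. For small $\la$, the law of the chain started at $1$ passes close to each vertex of the simplex in turn. The length is at least $d-1-o(1)$, one unit for each time scale.
\end{example}

\begin{example}\label{ex:cycle}
Let $\Om=\mathbb Z/d\mathbb Z$. The chain goes from $k$ to $k+1$ with probability $1/2$, and it stays in place otherwise. No transition is rare. However, the law turns around the cycle about $d$ times before it becomes flat, so the length is again of order $d$. The occupation measure averages out most of this motion.
\end{example}

One might hope to obtain a much longer trajectory by combining the two mechanisms, or by letting a controller build different cycles on the same states. We show that this is impossible. Some aperiodicity is needed, since a deterministic cycle has infinite length. We use the following condition, for a fixed $\theta\in(0,1]$.

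\medskip
\noindent\textbf{Assumption ($\theta$-laziness).} In every state, and whatever the actions, the state is left unchanged with probability at least $\theta$.

\subsection{From stochastic games to controlled positions}

Consider a zero-sum stochastic game~\cite{Sh} with state space $\Om$ and transition function $q$. Suppose that it lasts $n$ stages and that the only payoff is a function $f$ of the final state. Its value is $T^nf$, where $Tf(\om)$ is the value of the matrix game $\big(\sum_{\om'}q(\om'|\om,i,j)f(\om')\big)_{i,j}$. These values describe how well the players can steer the position. The evolution of the position along the play is also central in the study of optimal trajectories and of the constant payoff property~\cite{SV,COZ}.

If both players fix stationary strategies, $T$ is replaced by a stochastic matrix. This is the setting of~\cite{JO}. If only one of them does, the other faces a decision process. We allow costs, so as to cover value iteration as well.

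\begin{definition}
A \emph{decision process} assigns to each $\om\in\Om$ a compact set $\mathcal A(\om)\subset\Delta(\Om)\times[0,\infty)$ of actions $(q,c)$, at least one of which has cost $c=0$. Its operator is
\[
Tf(\om):=\max_{(q,c)\in\mathcal A(\om)}\big(\langle q,f\rangle-c\big).
\]
The process is $\theta$-lazy if $q(\om)\ge\theta$ for all $\om$ and all $(q,c)\in\mathcal A(\om)$.
\end{definition}

All these operators map $[0,1]^\Om$ to itself and fix $0$.

\begin{definition}
The \emph{speed} at stage $n$ and the \emph{length} of $T$ are
\[
\sigma(n):=\max_{f\in[0,1]^\Om}\ \max_{\om\in\Om}\ (T^nf-T^{n+1}f)(\om),\qquad \Len(T):=\sum_{n\ge0}\sigma(n).
\]
\end{definition}

For a Markov chain, $\sigma(n)=\|Q^{n+1}-Q^n\|$. For a decision process without costs, let $\mathcal P_n(\om)$ be the compact convex set of laws of the state at stage $n$ that mixed strategies can produce from $\om$. Its support function is $f\mapsto T^nf(\om)$, so the minmax theorem gives
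\[
\sigma(n)=\max_{\om}\ \max_{p\in\mathcal P_n(\om)}\ \min_{p'\in\mathcal P_{n+1}(\om)}\|p-p'\|_{TV}.
\]
Thus $\sigma(n)$ is the distance by which a delay of one stage can force the position to move.

The definition is one-sided, but it controls variations in both directions. For $f\in[0,1]^\Om$, the total increase of $n\mapsto T^nf(\om)$ exceeds its total decrease by at most $1$. Hence
\begin{equation}\label{eq:var}
\sum_{n\ge0}|T^{n+1}f(\om)-T^nf(\om)|\le1+2\Len(T).
\end{equation}

\subsection{Main results}

Throughout the paper, $C$ denotes a universal constant which may change from line to line. We make no attempt to optimize it.

\begin{theorem}\label{main}
Every $\theta$-lazy decision process with $d$ states satisfies
\[
\Len(T)\le C\,\frac d\theta .
\]
Conversely, for all $d\ge2$ and $\theta\in(0,1)$, some $\theta$-lazy Markov chain with $d$ states has length at least $d/(4\pi\theta)$.
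\end{theorem}

The upper bound requires neither irreducibility nor reversibility. It does not depend on the number of actions or on the size of the small transition probabilities. For Markov chains it has the following consequences.

\begin{corollary}\label{cor:chain}
Let $Q$ be a $\theta$-lazy stochastic matrix, and let $A$ be any Markov generator, both on $d$ states.
\begin{itemize}
\item[(i)] For every $\ep>0$, the set of stages splits into at most $1+Cd/(\theta\ep)$ intervals such that $\|Q^n-Q^m\|\le\ep$ whenever $n$ and $m$ lie in the same interval.
\item[(ii)] For every initial law $\nu$, there is a process with marginals $(\nu Q^n)_{n\ge0}$ whose expected total number of jumps is at most $Cd/\theta$.
\item[(iii)] $\sum_{k\ge0}\|Q^{2^k}-\Pi_{2^{-k}}\|\le Cd/\theta$.
\item[(iv)] $\int_0^\infty\|Ae^{tA}\|\,dt\le Cd$.
\end{itemize}
\end{corollary}

Item (i) replaces the hierarchy of time scales. Item (iii) is a uniform Tauberian theorem: the position and the occupation measure differ by more than $\ep$ on at most $Cd/(\theta\ep)$ dyadic scales.

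Next, consider a decision process with rewards. In each state the actions form a compact set of pairs $(q,g)\in\Delta(\Om)\times\RR$, and the Bellman operator is $\Psi V(\om):=\max(g+\langle q,V\rangle)$.

\begin{corollary}\label{cor:vi}
Assume that the process is $\theta$-lazy, and that the ergodic equation $\Psi V^*=V^*+v$ has a solution $(V^*,v)\in\RR^\Om\times\RR$. Let $V_n:=\Psi^nV_0$ and $R:=\max(V_0-V^*)-\min(V_0-V^*)$. Let $x_n$ be a stationary strategy attaining the maximum in $\Psi V_n$, and let $v(x_n)$ be its long-run average reward from the worst initial state. Then, for every $\om$,
\[
\sum_{n\ge0}|V_{n+1}(\om)-V_n(\om)-v|\le C\,\frac{Rd}\theta
\qquad\text{and}\qquad
\sum_{n\ge0}\big(v-v(x_n)\big)\le C\,\frac{Rd}\theta .
\]
\end{corollary}

The ergodic equation is solvable when the rewards vanish, and also for finite weakly communicating processes. In the average-reward problem, laziness can always be enforced by the usual aperiodicity transformation~\cite[Chapter~8]{Pu}.

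The presence of a second player changes the order of magnitude.

\begin{theorem}\label{thm:game}
For every even $d\ge4$, there are a $\frac12$-lazy stochastic game with $d$ states and finite action sets, a terminal payoff $f\in\{0,1\}^\Om$ and a state $\om$ such that
\[
\sum_{n\ge0}|T^{n+1}f(\om)-T^nf(\om)|\ge2^{d/2-1}-1 .
\]
\end{theorem}

By \eqref{eq:var}, Theorem~\ref{main} therefore cannot follow from the monotonicity and nonexpansiveness of Shapley operators alone.

\medskip
Several known estimates for Markov chains depend only on $d$. The eigenvalue bound of Dmitriev and Dynkin~\cite{DD} gives length $O(d)$ to a single eigenmode of a generator. It does not control sums of modes, which may be badly conditioned. Yao's steepest increase theorem~\cite{Yao} and the surprise bound of Norris, Peres and Zhai~\cite{NPZ} are estimates of order $d/t$ at a given time $t$, and these are not summable.

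The closest result that we know concerns reversible chains in continuous time. Using a theorem of Micchelli and Willoughby~\cite{MW}, Miclo~\cite{Mi} writes the law at time $t$ as a mixture of local equilibria, indexed by a pure birth process. For a fixed initial law, a length of at most $d-1$ can be read from this representation. It needs a real spectrum, which excludes Example~\ref{ex:cycle}.

For lazy value iteration with finite action sets, convergence is geometric, with constants that depend on the data~\cite{SF,Li}. The uniform bounds of~\cite{CSV,LR} for this iteration are independent of $d$, but they are of order $1/\sqrt n$. We know of no earlier bound on the length that is of order $d$ for non-reversible chains, or polynomial in $d$ for decision processes.

\medskip
Section~\ref{sec:special} gives the two lower bounds, and Section~\ref{sec:general} gives the upper bound. Here is the idea of the latter. We split the motion according to its period. An oscillation which survives for $K$ periods acts as a clock, and a martingale argument shows that this clock occupies about $K$ states. This step is in the spirit of the proof by Aldous and Shepp~\cite{AS} that the Erlang law is the least variable phase-type law. We then show that clocks with very different periods share few states, or else use up a monotone quantity attached to each state. The last step is an almost-orthogonality argument of the kind used in harmonic analysis.

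\subsection{Notation}

Fix a decision process. A \emph{strategy} selects an available action after each finite sequence of states. We write $X_0,X_1,\dots$ for the states, and $\kappa_s$ for the total cost paid at stages $0,\dots,s-1$. A strategy is \emph{cheap} if, after every history, the expected total future cost is at most $1$. Given $f\in[0,1]^\Om$, we put $u_m:=T^mf$. By the definition of $T$,
\begin{equation}\label{eq:super}
\big(u_{m-s}(X_s)-\kappa_s\big)_{0\le s\le m}\ \text{ is a supermartingale under every strategy.}
\end{equation}
The \emph{oscillation} of a sequence on a set is the difference between its maximum and its minimum there. We will use the following form of the standard count of the jumps of a bounded martingale.

\begin{lemma}\label{lem:osc}
Let $(N_s)$ and $(\kappa_s)$ be adapted processes indexed by a finite interval $I$ of integers. Assume that $N$ takes values in $[0,1]$, that $\kappa$ is nondecreasing with expected total increase at most $1$, and that $N+\kappa$ is a submartingale. Let $k\ge1$ be an integer and let $\eta>0$. Then the expected number of $s\in I$ such that $N$ oscillates by at least $\eta$ on $[s-k,s+k]\cap I$ is at most $24k/\eta^2$.
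\end{lemma}

\begin{proof}
Extend the processes and the filtration by constants on both sides of $I$, and put $W:=N^2+2\kappa$. For bounded stopping times $\nu\le\nu'$,
\[
\EE(N_{\nu'}-N_\nu)^2=\EE[N_{\nu'}^2-N_\nu^2]-2\EE[N_\nu(N_{\nu'}-N_\nu)]\le\EE[W_{\nu'}-W_\nu].
\]
In particular, $\EE W$ is nondecreasing along stopping times, and its total increase is at most $3$. Take $\nu=s-k$. Let $\nu'$ be the first later time at which $|N-N_\nu|\ge\eta/2$, or $s+k$ if that is smaller. The event in the statement then has probability at most $4\eta^{-2}\,\EE[W_{s+k}-W_{s-k}]$. Summing over $s$ gives the result.
\end{proof}

\section{Two extremal cases}\label{sec:special}

\subsection{Cyclic case}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
On $\mathbb Z/d\mathbb Z$, let $Q(k,k)=\theta$ and $Q(k,k+1)=1-\theta$. The number $z:=\theta+(1-\theta)e^{2\pi i/d}$ is an eigenvalue of $Q$, so $2\sigma(n)\ge|1-z|\,|z|^n$. Moreover,
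\[
|1-z|=2(1-\theta)\sin\frac\pi d,\qquad 1-|z|\le1-|z|^2=4\theta(1-\theta)\sin^2\frac\pi d .
\]
Hence $\Len(Q)\ge1/(4\theta\sin(\pi/d))\ge d/(4\pi\theta)$.
\end{proof}

\subsection{Two-player case}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $d=2m$ and $\Om=\{1,\dots,m\}\times\{0,1\}$. For $x\in[0,1]^m$, put $f_x(i,b):=1-|x_i-b|$. Let $z^0,\dots,z^N$, with $N=2^m-1$, be the reflected Gray code. It lists each vertex of the cube once, and $z^{k-1}$ and $z^k$ differ in a single coordinate $i_k$. We have $i_k=1$ for all odd $k$.

For $1\le k\le N$, write $z=z^k$ and $i=i_k$, and define
\begin{align*}
S_kf(i,z_i)&:=\max\Big\{f(i,z_i),\ \min_{j\ne i}f(j,z_j)\Big\},\\
S_kf(i,1-z_i)&:=\min\Big\{f(i,1-z_i),\ \max_{j\ne i}f(j,1-z_j)\Big\},
\end{align*}
with $S_kf=f$ in the other states. In each formula, one player decides whether to move and the other chooses the destination. This matrix game has a pure saddle point. For $\la\le1/3$, let
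\[
T_\la:=\mathrm{Id}+\sum_{k=1}^N\la^k(S_k-\mathrm{Id}).
\]
This is the operator of a finite $\frac12$-lazy game: each player announces a choice for every $k$, and rule $k$ is applied with probability $\la^k$.

We have $S_kf_x=f_{x'}$, where $x'$ agrees with $x$ outside coordinate $i$ and
\[
|x'_i-z_i|=\min\Big\{|x_i-z_i|,\ \max_{j\ne i}|x_j-z_j|\Big\}.
\]
Let $e_k$ be the edge $[z^{k-1},z^k]$. If $x\in e_k$, then $x'=z^k$. If $x\in e_{k+1}$, then $x_i=z_i$, so $x'=x$. Suppose that $x\in e_l$ with $l\ge k+2$. One endpoint of $e_l$ agrees with $z$ in coordinate $i_l$. It is neither $z^{k-1}$ nor $z^k$, so it differs from $z$ in some coordinate $j\notin\{i,i_l\}$. Thus $|x_j-z_j|=1$, and again $x'=x$.

Consequently, the rules $1,\dots,k-1$ have no effect on $e_k$, and
\[
\|T_\la f_x-f_{x+\la^k(z^k-x)}\|_\infty\le2\la^{k+1}\qquad\text{for }x\in e_k .
\]
Since $T_\la$ is nonexpansive, $\|T_\la^sf_{z^{k-1}}-f_{z^k}\|_\infty\le2s\la^{k+1}+(1-\la^k)^s$ for all $s$. Let $n_0=0$ and $n_k=\lceil\la^{-k-1/2}\rceil$, and take $s=n_k-n_{k-1}$. By induction on $k$, $T_\la^{n_k}f_{z^0}\to f_{z^k}$ as $\la\to0$. The first coordinate of $z^k$ changes $2^{m-1}$ times. The theorem follows with $f=f_{z^0}$, $\om=(1,1)$ and $\la$ small.
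\end{proof}

The transitions in this family are polynomials in $\la$. So, even under the regularity assumption of~\cite{JO}, the value of a game can move on $2^{d/2}-1$ different time scales.

\section{The general case}\label{sec:general}

In this section we fix a $\theta$-lazy decision process with $d$ states.

\subsection{The return rate of a state}

Let the process start at $y$, and let $\rho:=\inf\{s\ge1:X_s=y\}$.

\begin{definition}
For an integer $H\ge1$, the \emph{return rate} $r_y(H)$ is defined by
\[
\frac1{r_y(H)}:=\inf\ \EE_y\big[\rho\wedge H+H\kappa_{\rho\wedge H}\big],
\]
where the infimum is over all strategies. For even $L$, let $\ep_y(L):=1-r_y(L)/r_y(L/2)$.
\end{definition}

The function $r_y$ is nonincreasing, with values in $(0,1]$.

\begin{lemma}\label{lem:visits}
Under a cheap strategy, the expected number of visits to $y$ during $H$ consecutive stages, starting at a stopping time, is at most $3Hr_y(H)$.
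\end{lemma}

\begin{proof}
Continuations of cheap strategies are cheap, so we may start at stage $0$. For each $s<H$ with $X_s=y$, let $\rho_s$ be the delay until the next visit. The intervals $[s,s+\rho_s\wedge H)$ are disjoint and contained in $[0,2H)$. Hence
\[
\sum_{s<H}\mathbf 1_{\{X_s=y\}}\Big(\rho_s\wedge H+H(\kappa_{s+\rho_s\wedge H}-\kappa_s)\Big)\le2H+H\kappa_{2H}.
\]
Given the history up to a visit $s$, the term in parentheses has expectation at least $1/r_y(H)$. The right-hand side has expectation at most $3H$.
\end{proof}

The next lemma says that the value of a state cannot decrease steadily if the controller is able to wait there.

\begin{lemma}\label{lem:drop}
Let $L\ge2$ be even, $M\ge L$ and $\beta>0$. Suppose that, for some $f\in[0,1]^\Om$,
\begin{equation}\label{eq:steep}
u_{M-j}(y)-u_M(y)\ge\beta j\qquad\text{for all integers }0\le j\le L .
\end{equation}
Then $\ep_y(L)\ge\beta L/4$.
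\end{lemma}

\begin{proof}
Fix a strategy. Put $\psi(H):=\EE_y[\rho\wedge H+H\kappa_{\rho\wedge H}]$ and $\xi:=\PP_y(\rho>L)+\EE_y\kappa_{\rho\wedge L}$. Stopping \eqref{eq:super} at $\rho\wedge L$ gives
\[
u_M(y)\ge\EE_y\big[(u_M(y)+\beta\rho)\mathbf 1_{\{\rho\le L\}}\big]-\EE_y\kappa_{\rho\wedge L}.
\]
Therefore $\beta\,\EE_y[\rho\mathbf 1_{\{\rho\le L\}}]\le\xi$. Since $\beta L\le1$ by \eqref{eq:steep}, we get $\psi(L)\le\xi/\beta+L\xi\le2\xi/\beta$. On the other hand, $\psi(L)-\psi(L/2)\ge L\xi/2$. Thus $\psi(L/2)\le(1-\beta L/4)\psi(L)$. Now take the infimum over strategies.
\end{proof}

\subsection{Periods and lifetimes}

For integers $t,h\ge0$, let
\[
D(t,h):=\max_{f\in[0,1]^\Om}\max_\om\ (T^tf-T^{t+h}f)(\om).
\]
This is nonincreasing in $t$, because $T$ maps $[0,1]^\Om$ to itself. In particular $\sigma(t)=D(t,1)$ is nonincreasing, and $0\le D(t,h)\le\min\{1,h\sigma(t)\}$.

Let $\phi_t$ be the least concave majorant of $D(t,\cdot)$ on $[0,\infty)$. It is nondecreasing in $h$ and nonincreasing in $t$. It satisfies $\phi_t(h)\le\min\{1,h\sigma(t)\}$, and $\phi_t(h)=h\sigma(t)$ on $[0,1]$. From now on, the \emph{period} $L$ ranges over $\{\frac12,1,2,4,\dots\}$. Put
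\[
p_t(L):=\frac{\phi_t(2L)-\phi_t(L)}L,\qquad \ga_t(L):=p_t(L)-p_t(2L)\ge0 .
\]
We have $p_t(\frac12)=\sigma(t)$ and $0\le p_t(L)\le1/L$. A telescoping sum then gives
\begin{equation}\label{eq:split}
\sigma(t)\le2\sum_{L:\ p_t(L)\ge\sigma(t)/2}\ga_t(L).
\end{equation}
One may think of $\ga_t(L)$ as the part of the speed which is due to motion of period about $L$.

\begin{definition}
The \emph{lifetime} of the period $L$ at time $t$ is
\[
n_t(L):=\inf\big\{n\ge0:\ \phi_{t+n}(2L)\le\phi_t(2L)-L\ga_t(L)/4\big\}.
\]
\end{definition}

Let $I$ be a set of times with least element $t_0$. Suppose that $n_t(L)\le n$ for all $t\in I$, where $n$ is an integer. Then
\begin{equation}\label{eq:tele}
\sum_{t\in I}\ga_t(L)\le\frac4L\sum_{t\ge t_0}\big(\phi_t(2L)-\phi_{t+n}(2L)\big)\le\frac{4n}L\,\min\{1,2L\sigma(t_0)\}.
\end{equation}
It remains to bound lifetimes.

\subsection{Construction of a clock}

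From a long lifetime we build two bounded submartingales which record the time elapsed between visits to the same state.

\begin{proposition}\label{prop:clock}
Let $n$ be an integer with $1\le n\le n_t(L)$, and put $m_s:=t+n-1-s$. There are $f\in[0,1]^\Om$, a positive number $\beta\ge p_t(L)/2$, an initial state, a cheap strategy, and submartingales $(Y_s)_{0\le s<n}$ and $(Z_s)_{0\le s<n}$ with the following properties.
\begin{itemize}
\item[(i)] $0\le Z_s\le Y_s\le7L$, and $Z_0>L/2$.
\item[(ii)] If $Z_s\ge L/4$, $X_{s'}=X_s$ and $0<s'-s\le\lceil L\rceil$, then
\[
\max\{|Y_{s'}-Y_s|,\ |Z_{s'}-Z_s|\}\ge(s'-s)/8 .
\]
\item[(iii)] If $Z_s>0$ and $X_s=y$, then \eqref{eq:steep} holds for some integer $M$ with $L<M-m_s<7L$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\phi=\phi_t$ and $\ga=\ga_t(L)$. Since $n_t(L)\ge1$, we have $\ga>0$. Put
\[
\alpha:=p_t(2L),\qquad \beta:=\alpha+\ga/2,\qquad b:=\phi(L)-\beta L .
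\]
Then $p_t(L)/2\le\beta\le p_t(L)=\alpha+\ga$. By concavity,
\begin{equation}\label{eq:a}
\phi(h)-\beta h\le b\qquad\text{for }0\le h\le L .
\end{equation}
The concave function $\phi(h)-\alpha h$ equals $b+\frac32\ga L$ both at $2L$ and at $4L$. Its slope to the right of $2L$ is at most $\ga$. Hence
\begin{equation}\label{eq:b}
\phi(h)-\alpha h\le b+\tfrac72\ga L\qquad\text{for all }h\ge0 .
\end{equation}
Finally, $\phi(2L)-2\beta L=b+\ga L/2$. Since $n-1<n_t(L)$, we get $\phi_{m_0}(2L)-2\beta L>b+\ga L/4$. So the affine function $b+\ga L/4+\beta h$ does not majorize $D(m_0,\cdot)$. We can therefore choose $f$, $\om$ and $h$ such that
\begin{equation}\label{eq:c}
u_{m_0}(\om)-u_{m_0+h}(\om)-\beta h>b+\ga L/4 .
\end{equation}

Start at $\om$. At each stage $s<n-1$, play an action which attains the maximum in $u_{m_s}(X_s)=Tu_{m_s-1}(X_s)$. From stage $n-1$ on, play actions of cost $0$. After every history, $u_{m_s}(X_s)-\kappa_s$ is a martingale up to stage $n-1$. As $0\le u_m\le1$, the strategy is cheap. Moreover, by \eqref{eq:super}, $u_{m_s}(X_s)-u_{m_s+h}(X_s)$ is a submartingale for every $h\ge0$.

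For $x\in\{\alpha,\beta\}$, let
\[
G_x(m,y):=\sup_{h\ge0}\big(u_m(y)-u_{m+h}(y)-xh\big),
\]
where $h$ is an integer, and define
\[
Y_s:=\frac2\ga\big(G_\alpha(m_s,X_s)-b\big)^+,\qquad Z_s:=\frac2\ga\big(G_\beta(m_s,X_s)-b\big)^+ .
\]
These are suprema of submartingales, hence submartingales. For $m\ge t$ we have $u_m-u_{m+h}\le\phi(h)$. Thus (i) follows from \eqref{eq:b} and \eqref{eq:c}.

Suppose that $m\ge t$ and $G_\beta(m,y)>b$. Since $\beta>0$, the supremum is attained at some $h^*$. By \eqref{eq:a}, $h^*>L$. By \eqref{eq:b}, $b<b+\frac72\ga L-\frac12\ga h^*$, so $h^*<7L$. Comparing $h^*$ with $h^*-j$ gives \eqref{eq:steep} for $M=m+h^*$. This proves (iii).

In the same situation, let $1\le j\le\lceil L\rceil$. Then $j\le h^*$, which gives the first of the inequalities below. The second one always holds.
\begin{align*}
G_\beta(m,y)&\le u_m(y)-u_{m+j}(y)-\beta j+G_\beta(m+j,y),\\
G_\alpha(m,y)&\ge u_m(y)-u_{m+j}(y)-\alpha j+G_\alpha(m+j,y).
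\end{align*}
Now let $s$ and $s'$ be as in (ii). If $Z_{s'}>0$, take $m=m_{s'}$ and $j=s'-s$, and subtract. We obtain
\[
(Y_{s'}-Z_{s'})-(Y_s-Z_s)\ge s'-s .
\]
If $Z_{s'}=0$, then $|Z_{s'}-Z_s|\ge L/4\ge\lceil L\rceil/8$. In both cases (ii) holds.
\end{proof}

Call a stage $s<n$ \emph{marked} if $Z_s\ge L/4$. By (i), $\EE Z_s\ge L/2$ and $Z_s\le7L$. Hence
\begin{equation}\label{eq:marked}
\PP(s\text{ is marked})\ge1/28 .
\end{equation}
For an integer $k\ge1$, call $s$ \emph{$k$-rough} if $Y$ or $Z$ oscillates by at least $k/8$ on $[s-2k,s+2k]\cap[0,n)$. Applying Lemma~\ref{lem:osc} to $Y/(7L)$ and $Z/(7L)$, with $\kappa=0$, gives
\begin{equation}\label{eq:rough}
\EE\,\#\{k\text{-rough stages}\}\le2\cdot48k\,(56L/k)^2\le2^{19}L^2/k .
\end{equation}

If $s\le n-2$ is marked and $X_{s+1}=X_s$, then $s$ is $1$-rough by (ii). By laziness, $(n-1)\theta/28\le2^{19}L^2$. This holds for every integer $n\le n_t(L)$, so
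\begin{equation}\label{eq:lazy}
n_t(L)\le2^{24}L^2/\theta\qquad\text{for all }t\text{ and }L .
\end{equation}
This is the only use of laziness. The estimate will be enough for the periods $L\le64d$.

\subsection{The weights of a clock}

Let $L>64d$, and let $a$ be a power of $2$ with exponent in $\mathbb Z$. Say that a time $t$ has \emph{type} $(L,a)$ if
\[
\ga_t(L)>0,\qquad p_t(L)\ge\sigma(t)/2,\qquad a/2<L\sigma(t)\le a .
\]
For each type which occurs, choose a time $t$ of that type with the largest lifetime. This is possible by \eqref{eq:lazy}. Apply Proposition~\ref{prop:clock} with $n=n_t(L)$. We call the result the \emph{clock} of period $L$ and amplitude $a$. Since $Lp_t(L)\le1$, it satisfies
\begin{equation}\label{eq:ab}
a\le2\qquad\text{and}\qquad \beta\ge\frac{\sigma(t)}4\ge\frac a{8L}.
\end{equation}

The \emph{resolution} of the clock is the smallest $\ell\in\{1,2,4,\dots\}$ such that
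\[
\ell\ge\min\{L,\ 2^{28}L^2/n\}.
\]
Note that $\ell\le L$. Cut $\{0,\dots,n-1\}$ into $J:=\lceil n/L\rceil$ \emph{windows} of $L$ consecutive stages, the last one possibly shorter. For a marked stage $s$, let $s_0$ be the first marked stage of the same window with $X_{s_0}=X_s$. Call $s$ \emph{regular} if $s-s_0<\ell$.

\begin{definition}
The \emph{weight} of a state $y$ in the clock, and the \emph{size} of the clock, are
\[
w_y:=\frac1{J\ell}\,\EE\,\#\{s\text{ regular}:X_s=y\},\qquad K:=\sum_yw_y .
\]
\end{definition}

\begin{proposition}\label{prop:weights}
Every clock has the following properties.
\begin{itemize}
\item[(i)] $w_y\le\min\{1,3r_y(\ell)\}$ for all $y$.
\item[(ii)] If $w_y>0$, then $a\le32\,\ep_y(L)$.
\item[(iii)] If $\ell<L$, then $n\ell\ge2^{28}L^2$ and $L/(64\ell)\le K\le L/\ell$.
\item[(iv)] $n\le2^{35}LK$.
\end{itemize}
\end{proposition}

\begin{proof}
In a given window, the regular visits to $y$ occur during the $\ell$ stages which start at the first marked visit. That visit is a stopping time, so Lemma~\ref{lem:visits} gives (i). Item (ii) follows from Proposition~\ref{prop:clock}(iii), Lemma~\ref{lem:drop} and \eqref{eq:ab}.

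If $\ell=L$, every marked stage is regular. Suppose that $\ell<L$, so that $n\ell\ge2^{28}L^2$. If $s$ is marked but not regular, then $\ell\le s-s_0<L$. By Proposition~\ref{prop:clock}(ii), $s$ is then $k$-rough for some $k\in\{\ell,2\ell,4\ell,\dots\}$. By \eqref{eq:rough}, the expected number of such stages is at most $2^{20}L^2/\ell\le n/256$. In both cases, \eqref{eq:marked} gives
\begin{equation}\label{eq:count}
n/32\le J\ell K\le n .
\end{equation}
When $\ell<L$ we have $n\ge L$, so $n/L\le J\le2n/L$. This proves (iii).

If $\ell$ were equal to $1$, (iii) would give $K\ge L/64>d$, contradicting (i). So $\ell\ge2$, and minimality gives $n\ell\le2^{29}L^2$. Therefore $J\ell\le\ell+n\ell/L\le2^{30}L$, and (iv) follows from \eqref{eq:count}.
\end{proof}

\subsection{Two clocks share few states}

In the next statement, primes refer to the second clock. The two clocks may use different strategies and different functions $f$.

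\begin{proposition}\label{prop:overlap}
Consider two clocks with $L\le L'$ and $\max\{\ell,\ell'\}\le L/2$. Then
\[
\sum_yw_yw'_y\le C\Big(\frac L{L'}\Big)^{1/8}a^{-1/4}\sqrt{KK'} .
\]
\end{proposition}

\begin{proof}
We evaluate the functions $u_m$ of the first clock along the play $X'$ of the second one. By \eqref{eq:super}, the result is a supermartingale up to costs, so it cannot oscillate often. Each state shared by the two clocks forces it to oscillate.

Let $\mathcal D_y$ be the set of integers $m\in[t+L/2,\ t+n+7L]$ such that
\[
u_{m-j}(y)-u_m(y)\ge\beta j/2\qquad\text{for all }0\le j\le L/2 .
\]

\begin{claim}\label{cl:1}
$|\mathcal D_y|\ge nw_y/128$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:1}.}
This is a discrete rising sun argument. A window contains at most $\ell$ regular visits to $y$. So at least $Jw_y$ windows contain a stage $s$ at which $X_s=y$ and $Z_s>0$ with positive probability. In each of these windows choose one such $s$, and let $M$ be given by Proposition~\ref{prop:clock}(iii).

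Consider $F(m):=u_m(y)+\beta m/2$ on $[M-L,M]$. By \eqref{eq:steep}, $F\ge F(M)+\beta L/4$ on $[M-L,M-L/2]$. Since $M-L\ge t$, the function $F$ decreases by at most $\sigma(t)\le4\beta$ in one step. Its running minimum therefore decreases strictly at no fewer than $L/16$ points $m\in(M-L/2,M]$. All these points belong to $\mathcal D_y$.

They also satisfy $0<m-m_s<7L$, so a given $m$ arises from at most $8$ windows. Hence $|\mathcal D_y|\ge Jw_yL/128\ge nw_y/128$. \hfill$\square$

\begin{claim}\label{cl:2}
For every $\eta\in(0,1]$,
\[
\sum_{y:\ w'_y\ge\eta}w_yw'_y\le\frac{CK'}{a^2\eta^2}\Big(\frac\ell{\ell'}+\frac{L^2}{L'^2}\Big).
\]
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:2}.}
Let $\tau:=\eta\ell'/4$. The left-hand side is at most $K'$. If $\tau<1$, then $\ell/(a^2\eta^2\ell')\ge1/16$ and there is nothing to prove. Assume that $\tau\ge1$.

Call a stage $s$ \emph{repeated} if $X'_{s'}=X'_s$ for some $s'<n'$ with $\tau\le s'-s\le\ell'$. In a window of the second clock, the regular visits to $y$ lie within $\ell'$ consecutive stages. All but at most $\lceil\tau\rceil\le\eta\ell'/2$ of them are therefore repeated. So, if $w'_y\ge\eta$, the expected number of repeated visits to $y$ is at least
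\[
\frac{J'\ell'w'_y}2\ge\frac{n'w'_y}{64K'},
\]
where we used \eqref{eq:count}.

Let $\mathcal N$ be the expected number of pairs of integers $(s,z)$ such that $s$ is repeated and $z-s\in\mathcal D_{X'_s}$. By Claim~\ref{cl:1},
\begin{equation}\label{eq:low}
\mathcal N\ge\frac{nn'}{2^{13}K'}\sum_{y:\ w'_y\ge\eta}w_yw'_y .
\end{equation}

Now fix $z$, and put $N_s:=1-u_{z-s}(X'_s)$ for $0\le s\le\min\{n'-1,z\}$. By \eqref{eq:super}, $N+\kappa'$ is a submartingale. The second strategy is cheap, so Lemma~\ref{lem:osc} applies. Suppose that the pair $(s,z)$ is counted. Since $\ell'\le L/2\le z-s$, the stage $s'$ is in the range of $N$, and $N_s-N_{s'}\ge\beta\tau/2$. The expected number of such $s$ is thus at most $96\ell'/(\beta\tau)^2$.

At most $n+n'+7L+1\le2(n+n')$ values of $z$ can occur. Using $\beta\ge a/(8L)$, we obtain
\begin{equation}\label{eq:up}
\mathcal N\le\frac{C(n+n')L^2}{a^2\eta^2\ell'} .
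\end{equation}
By Proposition~\ref{prop:weights}(iii), $1/n\le\ell/L^2$ and $1/n'\le\ell'/L'^2$. Comparing \eqref{eq:low} and \eqref{eq:up} proves the claim. \hfill$\square$

\medskip
We return to the proposition. Let $\zeta:=(L/L')^{1/8}a^{-1/4}$. We always have $\sum_yw_yw'_y\le\min\{K,K'\}$. This is enough if $\zeta\ge1$, or if $K'/K\notin[\zeta^2,\zeta^{-2}]$.

In the remaining case, $\max\{K,K'\}\le\zeta^{-1}\sqrt{KK'}$. Proposition~\ref{prop:weights}(iii) gives
\[
\frac\ell{\ell'}\le64\,\frac L{L'}\,\frac{K'}K\le64\,\zeta^{-2}\frac L{L'} .
\]
Take $\eta=\zeta^2$ in Claim~\ref{cl:2}. The states with $w'_y<\eta$ contribute at most $\eta K$. Since $L/(L'a^2)=\zeta^8$,
\[
\sum_yw_yw'_y\le\zeta^2K+C\zeta^{8-4-2}K'\le C\zeta\sqrt{KK'} .\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{main}}

Sum \eqref{eq:split} over $t$. For $L\le64d$, \eqref{eq:tele} and \eqref{eq:lazy} give $\sum_t\ga_t(L)\le2^{26}L/\theta$. These periods contribute at most $Cd/\theta$ in total.

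For $L>64d$, apply \eqref{eq:tele} to the set of times of type $(L,a)$. By Proposition~\ref{prop:weights}(iv), they contribute at most $Can/L\le CaK$. Index the clocks by $i$, with periods $L_i$, amplitudes $a_i$, resolutions $\ell_i$, weights $w_{i,y}$ and sizes $K_i$. We have shown that
\[
\Len(T)\le C\frac d\theta+C\sum_ia_iK_i .
\]
It is therefore enough to prove that, for every finite family of clocks,
\[
\Sigma:=\sum_ia_iK_i=\sum_y\sum_ia_iw_{i,y}\le Cd .
\]
We split the pairs $(i,y)$ with $w_{i,y}>0$ into two groups.

\medskip
\noindent\textbf{First group: $r_y(\ell_i)\le2r_y(L_i/2)$.}
By Proposition~\ref{prop:weights}, such a pair satisfies $w_{i,y}\le6r_y(L_i/2)$ and $a_i\le32\ep_y(L_i)$. Clocks with the same period have distinct amplitudes, which are powers of $2$. So the contribution of a state $y$ is at most
\[
384\sum_{L>64d}r_y(L/2)\,\ep_y(L)=384\sum_{L>64d}\big(r_y(L/2)-r_y(L)\big)\le384 .
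\]

\noindent\textbf{Second group: $r_y(\ell_i)>2r_y(L_i/2)$.}
For $k\ge0$, let $\mathcal C(y,k)$ be the set of clocks $i$ such that $(i,y)$ is in this group and $2^{-k-1}<r_y(\ell_i)\le2^{-k}$. If $i,j\in\mathcal C(y,k)$, then
\[
r_y(L_i/2)<2^{-k-1}<r_y(\ell_j),
\]
so $\ell_j<L_i/2$. This includes the case $i=j$. Hence
\begin{equation}\label{eq:linked}
\max\{\ell_i,\ell_j\}\le\tfrac12\min\{L_i,L_j\}.
\end{equation}
Write $i\sim j$ when \eqref{eq:linked} holds. On $\mathcal C(y,k)$ we have $w_{i,y}\le3\cdot2^{-k}$. By the Cauchy--Schwarz inequality in $(y,k)$, the second group contributes at most
\begin{equation}\label{eq:cs}
\sum_{y,k}(3\cdot2^{-k})^{1/4}\sum_{i\in\mathcal C(y,k)}a_iw_{i,y}^{3/4}
\le C\sqrt d\ \Big(\sum_{i\sim j}a_ia_j\sum_y(w_{i,y}w_{j,y})^{3/4}\Big)^{1/2}.
\end{equation}

Let $i\sim j$ and $\delta_{ij}:=\min\{L_i/L_j,\ L_j/L_i\}$. We use Proposition~\ref{prop:overlap}, the bound $\sum_y\sqrt{w_{i,y}w_{j,y}}\le\sqrt{K_iK_j}$, and the fact that amplitudes are at most $2$. They give
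\begin{align*}
\sum_y(w_{i,y}w_{j,y})^{3/4}
&\le\Big(\sum_yw_{i,y}w_{j,y}\Big)^{1/2}\Big(\sum_y\sqrt{w_{i,y}w_{j,y}}\Big)^{1/2}\\
&\le C\delta_{ij}^{1/16}(a_ia_j)^{-1/8}\sqrt{K_iK_j}.
\end{align*}
The sum in parentheses in \eqref{eq:cs} is therefore at most
\[
C\sum_{i,j}\delta_{ij}^{1/16}(a_ia_j)^{3/8}\,(a_iK_i+a_jK_j).
\]
For fixed $i$, the sum $\sum_j\delta_{ij}^{1/16}(a_ia_j)^{3/8}$ is bounded by a product of two geometric series, one over periods and one over amplitudes. So the last display is at most $C\Sigma$.

\medskip
Adding the two groups gives $\Sigma\le384d+C\sqrt{d\Sigma}$. Since $\Sigma$ is finite, $\Sigma\le Cd$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
For (i), group the stages $n$ according to the integer part of $\ep^{-1}\sum_{i<n}\sigma(i)$. For (ii), join the consecutive laws $\nu Q^n$ and $\nu Q^{n+1}$ by optimal couplings. A jump then occurs at stage $n$ with probability at most $\sigma(n)$.

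For (iii), let $\la=2^{-k}$. Bound $\|Q^{1/\la}-Q^m\|$ by the sum of the speeds between the two stages, and average over $m$. This gives
\begin{align*}
\|Q^{1/\la}-\Pi_\la\|&\le\sum_{i<1/\la}\big(1-(1-\la)^{i+1}\big)\sigma(i)+\sum_{i\ge1/\la}(1-\la)^{i+1}\sigma(i)\\
&\le\sum_{i\ge0}\min\Big\{\la(i+1),\ \frac1{\la(i+1)}\Big\}\,\sigma(i).
\end{align*}
For each $i$, the coefficients of $\sigma(i)$ add up to at most $4$ as $k$ varies.

For (iv), the matrix $e^{\delta A}$ is $\frac12$-lazy when $\delta>0$ is small. Hence, for every $t$,
\[
\sum_{n\le t/\delta}\|(e^{\delta A}-\mathrm{Id})e^{n\delta A}\|\le Cd .
\]
Let $\delta\to0$, and then $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vi}]
If $R=0$, then $V_{n+1}-V_n=v$ for all $n$, and each $x_n$ is optimal. Assume that $R>0$. Adding a constant to $V^*$, we may suppose that $f:=(V_0-V^*)/R$ lies in $[0,1]^\Om$. Give the action $(q,g)$ in state $\om$ the cost
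\[
c:=\big(V^*(\om)+v-g-\langle q,V^*\rangle\big)/R .
\]
By the ergodic equation, these costs are nonnegative, and each state has an action of cost $0$. The operator of the resulting decision process satisfies $T^nf=(V_n-V^*-nv)/R$. The first estimate follows from Theorem~\ref{main} and \eqref{eq:var}.

For the second one we use Odoni's argument~\cite{Od}. Let $g_n$ and $Q_n$ be the reward vector and the transition matrix of $x_n$. Then
\[
g_n+Q_nV_n=V_{n+1}\ge V_n+v-R\sigma(n).
\]
Multiplying by the Ces\`aro limit of the powers of $Q_n$ gives $v(x_n)\ge v-R\sigma(n)$. It remains to sum over $n$.
\end{proof}

\end{document}
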